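# Federated Conformal Predictors with Optimal Client-Level Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction guarantees coverage on a known mixture of clients, but individual clients can still be badly undercovered. The usual remedies need about $1/\alpha$ calibration points per client at miscoverage level $\alpha$. We show that far fewer suffice, and we determine how many. For $K$ arbitrarily heterogeneous clients with $n$ points each, we construct predictors that cover either all but a fraction $\gamma$ of the clients, or every mixture spread over at least $\gamma K$ clients. When $n$ is at most polynomial in $K$, their conservativeness is minimax optimal up to constants, jointly in $n,K,\alpha$ and $\gamma$. For the first guarantee, given enough clients, $\Theta(\log(1/\gamma)/\sqrt\epsilon)$ points per client are necessary and sufficient to match an oracle that holds every client's miscoverage below $(1-\epsilon)\alpha$. This number does not depend on $\alpha$, and we find the exact trade-off as $K\to\infty$. For the second guarantee, the critical number of points per client is $1/\sqrt\alpha$.

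## 1. Introduction

A prediction set helps a clinician only if its stated coverage holds for that clinician's patients. Suppose a diagnostic model is shared by thousands of small clinics. Its sets may contain the correct diagnosis 99% of the time across the network, yet fail one patient in five at one clinic in twenty. A clinic with ten labeled cases cannot verify a 1% error rate alone.

Lu et al. (2023) introduced federated conformal prediction (FCP), which guarantees coverage on a known mixture of heterogeneous clients. They also gave a rule for unknown mixture weights, and they identified personalized models as an open direction. Their rule has no finite threshold when each client holds $n<1/\alpha-1$ calibration points. Calibrating each client separately meets the same barrier.

We show that this barrier is not intrinsic. A federation can certify that few clients are undercovered even when it cannot certify any particular client. Our contributions are:

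1. A calibration method with finite-sample client-level guarantees, for arbitrary heterogeneity and arbitrary personalized scores.
2. The minimax cost of covering most clients, exactly as $K\to\infty$ (Theorem 4.4) and up to constants for finite $K$ (Theorem 4.5).
3. The minimax cost of not knowing the mixture weights (Theorem 4.6), with a phase transition at $\alpha\, n\min\{n,\log K\}\asymp1$ (Theorem 4.7).

## 2. Preliminaries

### 2.1 Conformal Prediction

Client $k\in[K]$ has a distribution $\mathbb P_k$ and a real-valued score function $S_k$, fitted on data not used for calibration. The functions $S_k$ may all differ. As in split conformal prediction (Vovk et al., 2005), a threshold $t$ gives the sets $\mathcal C_k(x)=\{y:S_k(x,y)\le t\}$. Their miscoverage is
$$p_k(t)=\mathbb P_k\big(S_k(X,Y)>t\big),\qquad \bar p(t)=\frac1K\sum_kp_k(t).$$

**Coverage.** We study two guarantees for a data-dependent threshold $\hat t$. The first is *coverage for most clients*:
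$$\#\{k:p_k(\hat t)>\alpha\}\le\gamma K.\tag{1}$$
The second is *coverage under unknown weights*, for a permutation-invariant set $\Lambda$ of probability vectors:
$$R_\Lambda(\hat t)\le\alpha,\qquad R_\Lambda(t)=\sup_{\lambda\in\Lambda}\sum_k\lambda_kp_k(t).\tag{2}$$
Both should hold with probability $1-\delta$ over the calibration data, as in Vovk (2012).

**Efficiency.** Smaller thresholds give smaller sets. We compare with oracles that know every $\mathbb P_k$:
$$t_{\rm all}(a)=\inf\{t:\max_kp_k(t)\le a\},\qquad t_\Lambda(a)=\inf\{t:R_\Lambda(t)\le a\}.$$
We set both to $+\infty$ at $a=0$.

**Definition 2.1 (Slack).** A possibly randomized rule $\hat t$ has *slack* $\Delta\in[0,\alpha]$ if, for all client distributions, the following holds with probability at least $1-\delta$:

- for most clients, (1) and $\hat t\le t_{\rm all}(\alpha-\Delta)$;
- for unknown weights, (2) and $\hat t\le t_\Lambda(\alpha-\Delta)$.

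The infima of the achievable slacks at $\delta=0.1$ are denoted $\Delta^*_{\rm most}$ and $\Delta^*_\Lambda$.

### 2.2 Federated Calibration

For known weights, Bhattacharyya and Barber (2024) reduce the coverage loss to $\max_k\lambda_k/n$, so small clients are no obstacle. Wen et al. (2026) give guarantees for prespecified groups under a known mixture. Average calibration can nevertheless fail at individual sites (Shahid, 2026).

Unknown weights were introduced to federated learning by Mohri et al. (2019), and Yang and Jin (2026) construct sets that are valid for every source. Other methods borrow data through a shift model or through clustering (Plassier et al., 2023; Ding et al., 2023; Vejling et al., 2026).

Two results are closest to ours. With one observation per feature value, Barber et al. (2021) show that covering every subpopulation of mass $\gamma$ is essentially as costly as marginal calibration at level $\gamma\alpha$. With repeated observations, Lee et al. (2023) control the second moment of conditional miscoverage. To our knowledge, the optimal trade-off for general $n$ was not known.

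### 2.3 Populations of Binomial Parameters

At a fixed threshold, each client's data reduce to a binomial count. Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of $K$ binomial parameters. Over a range of $n$, they obtain the optimal Wasserstein rate $1/d$, where
$$d=\min\{n,\sqrt{n\log K}\}.$$
Brennan et al. (2020) give conservative estimates of the fraction of parameters above a level.

We use the method of polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018; Wu and Yang, 2019). That method, and logarithmic gains in effective sample size, are due to this literature.

## 3. Challenges of Client-Level Coverage

### 3.1 Too Few Local Points

When $n\alpha\ll1$, a client with miscoverage $2\alpha$ usually observes no error at all. Estimating each $p_k$ separately therefore cannot work.

### 3.2 Hidden Undercoverage

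Even with unlimited clients, the counts at a threshold reveal only $n$ moments of the population $\{p_k\}$. A valid rule must protect against every population with those moments.

### 3.3 Small Levels and Small Groups

A Wasserstein error of $1/d$ determines the average miscoverage of the worst $\gamma K$ clients only to within $1/(\gamma d)$. This exceeds $\alpha$ unless $n\ge1/(\gamma\alpha)$. Passing the $1/\alpha$ barrier requires bounds that are localized in both $\alpha$ and $\gamma$.

## 4. Methods

We first construct confidence bounds for polynomial averages of the $p_k$. We then choose polynomials for each guarantee and show that no rule does better.

### 4.1 Polynomial Certificates

**Assumption 4.1.** Client $k$ holds $n$ IID calibration points from $\mathbb P_k$, independently across clients. Write $N=nK$.

**Remark 4.2.** No relation among the $\mathbb P_k$ is assumed. The assumption is stronger than the finite partial exchangeability of Lu et al. (2023). By de Finetti's theorem, it holds conditionally for infinitely extendible partially exchangeable data.

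Let $Z_k(t)\sim\mathrm{Bin}(n,p_k(t))$ count the scores of client $k$ above $t$. A polynomial $Q(p)=\sum_{i\le n}a_ip^i$ has the unique unbiased estimator
$$\phi_Q(z)=\sum_ia_i\binom zi\Big/\binom ni.$$
Put $\mathrm{Lip}(Q)=n\max_{0\le z<n}|\phi_Q(z+1)-\phi_Q(z)|$. Given a finite family $\mathcal Q$ of such polynomials, let
$$u=\log\frac{3N(|\mathcal Q|+K+1)}\delta,\qquad \mathrm{rad}(z)=2\sqrt{uz}+13u,$$
and define
$$\hat U_t(Q)=\frac1K\sum_k\phi_Q(Z_k(t))+\frac{\mathrm{Lip}(Q)}N\,\mathrm{rad}\Big(\sum_kZ_k(t)\Big),\qquad \hat p_k(t)=\frac{Z_k(t)+\mathrm{rad}(Z_k(t))}n.\tag{3}$$

**Algorithm 1 (Calibration with polynomial certificates).** *Input:* the calibration scores, $\delta$, a family $\mathcal Q$, and an acceptance test.

1. Take $-\infty$ and the observed scores as candidate thresholds.
2. For each candidate $t$, collect the counts $Z_k(t)$, compute (3), and apply the test.
3. Return the smallest accepted candidate, or $+\infty$ if there is none.

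The tests depend on $t$ only through the counts. Hence $\hat t\le t$ whenever a real number $t$ passes.

**Proposition 4.3.** *With probability at least $1-\delta$, simultaneously for all $t$, $k$ and $Q\in\mathcal Q$,*
$$0\le\hat U_t(Q)-\frac1K\sum_kQ(p_k(t))\le C\,\mathrm{Lip}(Q)\Big(\sqrt{\frac{\bar p(t)u}N}+\frac uN\Big),\tag{4}$$
$$0\le\hat p_k(t)-p_k(t)\le C\Big(\sqrt{\frac{p_k(t)u}n}+\frac un\Big).\tag{5}$$

The proof is in Appendix A. It makes both tests below valid for every $n$ and $K$. For the rates, we fix any $A\ge1$ and work in the regime
$$\alpha\le\tfrac12,\qquad \tfrac1K\le\gamma\le\tfrac12,\qquad K\ge K_0,\qquad n\le K^A,\qquad \delta\ge K^{-A}.\tag{6}$$
The constants $K_0,c,C$, and those implicit in $\asymp$, depend only on $A$. Write $\ell=\log(e/\gamma)$.

### 4.2 Coverage for Most Clients

Choose a polynomial with $Q(p)\ge\mathbb 1\{p>\alpha\}$ on $[0,1]$. Accept $t$ if
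$$\hat U_t(Q)\le\gamma\quad\text{or}\quad\max_k\hat p_k(t)\le\alpha.\tag{7}$$
By Proposition 4.3, the output satisfies (1) with probability at least $1-\delta$.

**Theorem 4.4.** *For fixed $n\ge1$ and $\alpha,\gamma\in(0,1)$,*
$$\lim_{K\to\infty}\Delta^*_{\rm most}=\alpha\tanh^2\Big(\frac1n\operatorname{arccosh}\frac1{\sqrt\gamma}\Big).$$

**Theorem 4.5.** *In the regime (6),*
$$\Delta^*_{\rm most}\asymp\alpha\min\Big\{1,\frac{\ell^2}{D^2}\Big\},\qquad D=\begin{cases}\min\Big\{n,\ \dfrac{\log K}{\log\big(e+\frac{\log K}{n\alpha}\big)}\Big\},&n\alpha\le\log K,\\[3mm](n\alpha\log^3K)^{1/4},&n\alpha>\log K.\end{cases}$$

Algorithm 1 with test (7) attains both upper bounds. The proofs are in Appendix B.

**Comparison with local calibration.** For small $\epsilon$, slack $\epsilon\alpha$ requires $n\gtrsim\ell/\sqrt\epsilon$. That many points suffice once $\log K\gtrsim n\log(e/\alpha)$. For fixed $\epsilon$ and $\gamma$, a bounded number of points per client is therefore enough, with polynomially many clients in $1/\alpha$.

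Collaboration also helps larger clients. When $n\alpha>\log K$, the slack is of order $\ell^2\sqrt{\alpha/(n\log^3K)}$. A client working alone estimates its miscoverage only to within $\sqrt{\alpha/n}$.

### 4.3 Coverage with Unknown Weights

Let $\bar p_j$ be the mean of the $j$ largest $p_k(t)$. The formula of Rockafellar and Uryasev (2000) reads
$$\bar p_j=\min_s\Big\{s+\frac1j\sum_k(p_k-s)_+\Big\}.\tag{8}$$
For $0<s<1$, the hinge $(p-s)_+$ has no unbiased estimator. We therefore replace $s$ by a random variable $\xi$ with a polynomial density on $[0,1]$. Averaging preserves the upper bound, and $Q_\xi(p)=\mathbb E(p-\xi)_+$ is a polynomial.

Using the finite family of variables $\xi$ specified in Appendix C.1, define
$$B_j=\min\Big\{1,\ \text{mean of the $j$ largest }\hat p_k(t),\ \min_\xi\Big[\mathbb E\xi+\frac Kj\hat U_t(Q_\xi)\Big]\Big\}.$$
Write $\lambda_{(1)}\ge\dots\ge\lambda_{(K)}$ for the sorted weights, with $\lambda_{(K+1)}=0$. Accept $t$ if
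$$\sup_{\lambda\in\Lambda}\sum_jj\,(\lambda_{(j)}-\lambda_{(j+1)})\,B_j\le\alpha.\tag{9}$$

Suppose $\gamma K$ is an integer. Let $\Lambda_\gamma^-$ consist of the uniform weights on subsets of $\gamma K$ clients, and let $\Lambda_\gamma^+=\{\lambda:\sum_k\lambda_k^2\le1/(\gamma K)\}$. For $\gamma=1/K$, the latter is the whole simplex.

**Theorem 4.6.** *Assume (6), and let $\Lambda$ be permutation invariant.*

*(a) Algorithm 1 with test (9) has slack at most $\min\{\alpha,\,C\sqrt\alpha\,H/d\}$, where*
$$H^2=\sup_{\lambda\in\Lambda}\sum_k\lambda_{(k)}\log^2(eK/k).$$

*(b) If $\Lambda_\gamma^-\subseteq\Lambda\subseteq\Lambda_\gamma^+$, this bound is optimal:*
$$\Delta_\Lambda^*\asymp\min\Big\{\alpha,\ \frac{\sqrt\alpha\,\log(e/\gamma)}{\min\{n,\sqrt{n\log K}\}}\Big\}.$$

In case (b), the number of points per client needed for a small relative slack $\epsilon$ is thus of order
$$\frac{\ell}{\epsilon\sqrt\alpha}+\frac{\ell^2}{\epsilon^2\alpha\log K}.$$

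**Theorem 4.7.** *Fix $\gamma$, take $\Lambda=\Lambda_\gamma^-$, and let $K\to\infty$ within (6), with $\alpha N/\log K\to\infty$. Then*
$$\frac{\alpha-\Delta_\Lambda^*}{\alpha}\longrightarrow\begin{cases}1,&\text{if }\alpha d^2\to\infty,\\ \gamma,&\text{if }\alpha d^2\to0.\end{cases}$$

The proofs are in Appendix C.

**Comparison with pooling.** The ratio $\gamma$ is obtained by pooling all scores and calibrating at level $\gamma\alpha$. So the obstruction that Barber et al. (2021) found for one observation persists, in the worst case, for all $n\ll1/\sqrt\alpha$. With enough clients, it disappears for $n\gg1/\sqrt\alpha$. The cost is higher than in Section 4.2 because this oracle may leave a few clients very poorly covered. Those clients can mask the moments of the rest.

**Marginal coverage.** Running the algorithm at level $\alpha-\delta$ gives marginal coverage $1-\alpha$ for every $\lambda\in\Lambda$, which is the guarantee of Lu et al. (2023). When the bound in Theorem 4.6(a) is nontrivial, taking $\delta=n^{-2}$ changes it only by a constant factor.

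### 4.4 Distributed Implementation

The server needs only the histogram of the counts $Z_k(t)$, which is a sum of client messages. In our upper bounds, on the event of Proposition 4.3, every invalid threshold is rejected and every threshold at or above the oracle's is accepted. For $b$-bit scores, bisection therefore gives the same guarantees in $O(b)$ rounds. Each client contributes one count per round.

## 5. Numerical Illustration

Table 1 evaluates Theorem 4.4. The first two rows use $Q(p)=(p/\alpha)^2$ and $Q(p)=(p/\alpha)^n$. The first is the analogue of combining the second-moment control of Lee et al. (2023) with Markov's inequality.

**Table 1.** The limiting ratio $(\alpha-\Delta)/\alpha$ when 95% of clients must be covered. Higher is better. The entries do not depend on $\alpha$.

| Points per client | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Second moment | – | 0.22 | 0.22 | 0.22 | 0.22 | 0.22 |
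| $n$-th moment | 0.05 | 0.22 | 0.37 | 0.55 | 0.74 | 0.86 |
| Optimal | 0.05 | 0.37 | 0.61 | 0.83 | 0.95 | 0.99 |

These values are limits as $K\to\infty$, and approaching them can require very many clients. We report no experiments.

## 6. Conclusion and Future Work

We determined how much local data is needed for two client-level coverage guarantees. With enough clients, covering most of them needs a number of points independent of $\alpha$. Matching the oracle under unknown weights needs order $1/\sqrt\alpha$.

Our finite-$K$ constants are not optimized, and clients with more than $n$ points currently discard the excess. Optimal rates for unequal sample sizes, and for uncertainty sets outside Theorem 4.6(b), remain open.

## Appendix A. Definitions and Basic Lemmas

Write $L=\log K$. Every family $\mathcal Q$ below has at most $4n^3$ members, so $u\le CL$ in the regime (6). All upper bounds on slack are proved on the event of Proposition 4.3.

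### A.1 Proof of Proposition 4.3

Fix $G\subseteq[K]$ and a function $\phi$ whose increments are at most $b$ in absolute value. Put
$$v(t)=n\sum_{k\in G}p_k(t),\qquad Y(t)=\sum_{k\in G}\big[\phi(Z_k(t))-\mathbb E\phi(Z_k(t))\big].$$
We claim that, with probability at least $1-3Ne^{-u}$,
$$|Y(t)|\le b\big(\sqrt{2uv(t)}+7u\big)\quad\text{for all }t.\tag{10}$$

For fixed $t$, reveal the exceedance indicators one at a time. The Doob martingale has increments at most $b$ and total conditional variance at most $b^2v(t)$. The inequality of Freedman (1975) gives $|Y(t)|\le b(\sqrt{2uv(t)}+2u/3)$, except with probability $2e^{-u}$.

Let $t_i=\inf\{t:v(t)\le i\}$, and apply this bound at $t_i$ for $1\le i\le n|G|$. The number of scores from $G$ in the open interval $(t_i,t_{i-1})$ has mean at most one. Its exponential has mean at most $e^2$, so it is at most $u+2$, except with probability $e^{-u}$.

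If $v(t)>0$ and $i=\lceil v(t)\rceil$, then $t_i\le t<t_{i-1}$ and $v(t_i)\le v(t)+1$. Hence $|Y(t)-Y(t_i)|\le b(u+3)$, which gives (10) because $u\ge1$. Where $v(t)=0$, the counts almost surely vanish.

Apply (10) to each $\phi_Q$ with $G=[K]$, and to $\phi(z)=z$ with $G=[K]$ and with each singleton. The total failure probability is at most $\delta$. For $Z=\sum_{k\in G}Z_k$, the identity function gives $|Z-v|\le v/2+8u$. Therefore
$$\sqrt{2uv}+7u\le\mathrm{rad}(Z)\le C(\sqrt{uv}+u),$$
and (4) and (5) follow. ∎

### A.2 Size of the Estimators

Vinayak et al. (2019) use a related bound on Bernstein coefficients.

**Lemma A.1.** *If $\deg Q\le d/20$, then $\mathrm{Lip}(Q)\le2K^{1/16}\max_{[0,1]}|Q'|$.*

*Proof.* We first show that if $\deg P\le q\le n$ and $|P|\le1$ on $[0,1]$, then
$$|\phi_P(z)|\le\sqrt2\exp(e^3q^2/n).\tag{11}$$
At $z=0$ and $z=n$, the estimator equals $P(0)$ and $P(1)$. Otherwise put $p=z/n$ and $\sigma^2=p(1-p)$.

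The maximum principle for trigonometric polynomials gives $|P(\sin^2\theta)|\le e^{2q|\operatorname{Im}\theta|}$. If $p+w=\sin^2\theta$ with $w\in\mathbb C$, then
$$\cosh(2\operatorname{Im}\theta)=|p+w|+|1-p-w|\le1+\frac{|w|^2}{2\sigma^2}.$$
Thus $|P(p+w)|\le e^{q|w|/\sigma}$. By Cauchy's estimate, the Taylor coefficients of $P$ at $p$ satisfy $|a_j|\le(eq/(j\sigma))^j$ for $j\ge1$.

Let $y\in\mathbb R^n$ have $z$ entries $1-p$ and $n-z$ entries $-p$. Let $e_j$ be the elementary symmetric polynomials. Uniqueness of unbiased estimators gives $\phi_P(z)=\sum_ja_je_j(y)/\binom nj$.

Since $\sum y_i=0$, we have $|\prod_i(1+wy_i)|\le e^{|w|^2n\sigma^2/2}$, and so $|e_j(y)|\le(en\sigma^2/j)^{j/2}$. Put $x=e^3q^2/n$. Using $\binom nj\ge(n/j)^j$ and Cauchy–Schwarz,
$$|\phi_P(z)|\le\sum_{j\ge0}\frac{x^{j/2}}{\sqrt{j!}}\le\Big(\sum_j2^{-j}\Big)^{1/2}\Big(\sum_j\frac{(2x)^j}{j!}\Big)^{1/2}=\sqrt2e^x.$$

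Finally, $n(\phi_Q(z+1)-\phi_Q(z))$ is the unbiased estimator of $Q'$ from $n-1$ trials. Apply (11) to it. For $q=\deg Q\ge1$, we have $e^3(q-1)^2/(n-1)\le e^3q^2/n\le L/16$. ∎

### A.3 A Localized Polynomial

For integers $m\ge1$ and $r\ge3$, let $J(w)=(\sin mw/(m\sin w))^{2r}$ be the generalized Jackson kernel. For $\theta_0\in\mathbb R$, define $F=F_{m,r,\theta_0}$ on $[0,1]$ by
$$F(0)=0,\qquad F'(\sin^2\theta)=J(\theta-\theta_0)+J(\theta+\theta_0).$$
Put $\beta=|\sin2\theta_0|+1/m$.

**Lemma A.2.** *(i) $F$ is a polynomial of degree at most $r(m-1)+1$, with $0\le F'\le2$ and $F(1)\le C\beta/m$. Moreover, $F'(\sin^2\theta)\ge(\sin1)^{2r}$ when $|\theta-\theta_0|\le1/m$.*

*(ii) A variable with distribution function $F/F(1)$ can be written as $\sin^2(\theta_0+W)$, where*
$$\mathbb E\big[|W|^b;\ |W|>6/m\big]\le C\,9^{-r}m^{-b}\qquad(b=0,1,2).$$

*Proof.* The expression defining $F'$ is an even trigonometric polynomial of degree at most $r(m-1)$ in $2\theta$. It is therefore a polynomial of at most that degree in $\sin^2\theta$. A change of variables gives
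$$F(1)=\int_{-\pi/2}^{\pi/2}J(w)\,|\sin2(\theta_0+w)|\,dw,$$
and we take $W$ with density proportional to the integrand. On this interval,
$$J(w)\le\min\Big\{1,\Big(\frac\pi{2m|w|}\Big)^{2r}\Big\},\qquad|\sin2(\theta_0+w)|\le\beta(1+2m|w|).$$
Also $J(w)\ge(\sin1)^{2r}$ for $|w|\le1/m$. This proves (i).

For $1/(4m)\le w\le1/(2m)$, the addition formulas give $|\sin2(\theta_0+w)|+|\sin2(\theta_0-w)|\ge c\beta$. Hence $F(1)\ge c(\sin1)^{2r}\beta/m$. Since $\pi/(2\sin1)<2$, the density of $m|W|$ at $y>6$ is at most $Cy(2/y)^{2r}$. Integrating proves (ii). ∎

### A.4 Reduction to Testing

All lower bounds use binary scores. Draw $p_1,\dots,p_K$ independently from a prior, and give client $k$ Bernoulli$(p_k)$ scores.

**Lemma A.3.** *No rule has slack $\Delta$ at $\delta=0.1$ if there are priors $\mu_0,\mu_1$ such that:*

1. *the two laws of one client's data are within $1/K$ in $L^1$;*
2. *under $\mu_0$, the oracle threshold at level $\alpha-\Delta$ is at most $0$ with probability at least $0.9$;*
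3. *under $\mu_1$, the threshold $0$ violates the coverage guarantee with probability at least $0.9$.*

*Proof.* Such a rule would give $\hat t<1$ with probability at least $0.8$ under $\mu_0$, and at most $0.2$ under $\mu_1$. But the laws of the full data are within total variation $1/2$. ∎

**Remark A.4.** The lower bounds do not depend on using a shared threshold. Let the label be $0$ when the score is $0$, and uniform on $[1,2]$ otherwise. The oracle set $\{0\}$ has length zero, and any set of length zero has miscoverage at least $p_k$ on client $k$. The same argument thus applies to arbitrary personalized sets whose average length must not exceed the oracle's.

## Appendix B. Proofs for Coverage of Most Clients

Let $T_r$ be the Chebyshev polynomial. Note that $T_r(\sqrt y)^2$ is a polynomial of degree $r$ in $y$. The next lemma is the dual form of Chebyshev's classical extremal property.

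**Lemma B.1.** *Let $w>0$, $a>b+w$ and $r\ge1$. There are probability measures $\mu_0$ on $[b,b+w]$ and $\mu_1$ on $[b,b+w]\cup\{a\}$ with the same first $r$ moments, such that $\mu_1(\{a\})=1/\tau$, where $\tau=T_r\big(\sqrt{(a-b)/w}\big)^2$.*

*Proof.* Take the nodes $x_i=b+w\cos^2(i\pi/2r)$ for $0\le i\le r$. Lagrange interpolation gives $P(a)=\sum_ic_iP(x_i)$ whenever $\deg P\le r$, and $c_i$ has sign $(-1)^i$.

The polynomial $T_r(\sqrt{(p-b)/w})^2$ equals one at even nodes and zero at odd nodes. Hence $\sum_{i\text{ even}}c_i=\tau$. Also $\sum_ic_i=1$. Take
$$\mu_0=\frac1\tau\sum_{i\text{ even}}c_i\delta_{x_i},\qquad\mu_1=\frac1\tau\Big(\delta_a+\sum_{i\text{ odd}}|c_i|\delta_{x_i}\Big).\qquad∎$$

### B.1 Proof of Theorem 4.4

Define $\alpha_*<\alpha$ by $T_n(\sqrt{\alpha/\alpha_*})^2=1/\gamma$. The claimed limit is $\alpha-\alpha_*$.

For $0<\alpha'<\alpha_*$, use
$$Q(p)=\frac{T_n(\sqrt{p/\alpha'})^2}{T_n(\sqrt{\alpha/\alpha'})^2}.$$
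It dominates $\mathbb 1\{p>\alpha\}$, and its maximum on $[0,\alpha']$ is strictly below $\gamma$. The error in (4) tends to zero uniformly. So $t_{\rm all}(\alpha')$ is accepted for large $K$.

For $\alpha_*<\alpha'\le\alpha$, apply Lemma B.1 to $[0,\alpha']$ with $r=n$. Choose $a>\alpha$ close enough to $\alpha$ that $1/\tau>\gamma$. The two data laws coincide, since they depend on only $n$ moments. Under $\mu_0$, every $p_k\le\alpha'$. Under $\mu_1$, more than $\gamma K$ clients have $p_k=a$, with probability tending to one. Lemma A.3 rules out slack $\alpha-\alpha'$. ∎

### B.2 Proof of Theorem 4.5

Put
$$x=\frac L{n\alpha},\qquad\varrho=\min\Big\{n,\frac L{\log(e+x)}\Big\},\qquad m=\Big\lfloor\frac d\varrho\Big\rfloor,\qquad w=\frac\alpha{2+2m\sqrt\alpha}.$$
Since $\varrho\le\min\{n,L\}\le d$, we have $m\ge1$ and $m^2\ge d^2/(4\varrho^2)\ge n/(4L)$. There are two regimes.

- If $x\ge1$, then $d\sqrt\alpha\le\min\{n,L/\sqrt x\}\le2\varrho$. So $w\asymp\alpha$, and $D=\varrho$.
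- If $x<1$, then $\varrho\asymp L$, $m\asymp\sqrt{n/L}$, $w\asymp\sqrt{\alpha L/n}$ and $\ell\le C\varrho$.

In both regimes, the theorem is equivalent to
$$\Delta^*_{\rm most}\asymp w\min\{1,\ell^2/\varrho^2\}.$$

**Upper bound.** Let $r=\lfloor c_0\varrho\rfloor$. The constants $c_0\le1/120$ and $C_0\ge2$ are chosen below.

If $r^2<2C_0\ell^2$, then $\ell\ge c\varrho$, so slack $O(w)$ suffices. For $x\ge1$ this is trivial. For $x<1$, it follows from (5) and the second condition in (7).

Otherwise, set $\Delta=C_0w\ell^2/r^2\le w/2$. Let $F=F_{m,3,\theta_0}$ with $\theta_0=\arcsin\sqrt\alpha$. For $p\in[\alpha-w,\alpha]$,
$$\theta_0-\arcsin\sqrt p\le\sqrt2\,w/\sqrt\alpha\le1/m,$$
so $F'(p)\ge1/3$ there. Lemma A.2 also gives $F(1)\le C(1+m\sqrt\alpha)/m^2$. Consequently
$$w/6\le F(\alpha-\Delta)\le\min\{2\alpha,F(1)\}\le C'w.$$

Take $C_0=12C'$, and define
$$P=\frac F{F(\alpha-\Delta)},\qquad Q=\frac\gamma2\,T_r(P)^2.$$
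On $[0,\alpha-\Delta]$ we have $Q\le\gamma/2$. On $[\alpha,1]$ we have $P\ge1+4\ell^2/r^2$. Since $T_r(1+y)\ge\frac12e^{r\sqrt y}$ for $0\le y\le1$, it follows that $Q\ge\gamma e^{4\ell}/8\ge1$ there. Thus $Q$ is allowed in (7).

It remains to bound the sampling error. We have $\deg Q\le6rm\le d/20$ and $P'\le12/w$. Also $P(1)\le C(1+1/(m^2\alpha))\le C(e+x)$. Therefore
$$|Q'|\le\frac{12r^2(2P(1))^{2r}}w\le\frac{(e+x)^{Cr}}w\le\frac{K^{Cc_0}}w.$$
Choose $c_0$ with $Cc_0\le1/16$. Lemma A.1 gives $\mathrm{Lip}(Q)\le2K^{1/8}/w$.

For $t\ge t_{\rm all}(\alpha-\Delta)$, the error in (4) is then at most
$$\frac{CK^{1/8}}w\Big(\sqrt{\frac{\alpha L}N}+\frac LN\Big)\le CK^{-3/8}(e+x).$$
Since $1\le\ell\le r\le c_0L/\log(e+x)$, both $e+x$ and $1/\gamma$ are at most $K^{c_0}$. For $K\ge K_0$, the error is thus at most $\gamma/2$, and $t$ is accepted.

**Lower bound.** Let $r=\lceil C_1\varrho\rceil$ and $\Delta=c_1w\min\{1,\ell^2/r^2\}$, with $C_1$ large and $c_1$ small. Apply Lemma B.1 with $b=\alpha-\Delta-w\ge0$ and $a=\alpha+\Delta$.

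Under $\mu_0$, every $p_k\le\alpha-\Delta$. Since $T_r(\sqrt{1+y})^2\le e^{2r\sqrt y}$,
$$\mu_1(\{a\})\ge e^{-2\sqrt{2c_1}\,\ell}\ge\gamma^{1/3}.$$
Under $\mu_1$, the number of clients at $a$ is therefore binomial with mean at least $\max\{K^{2/3},1.5\gamma K\}$. It exceeds $\gamma K$ with probability at least $0.9$ when $K\ge K_0$.

To compare the data laws, put $\sigma^2=\alpha(1-\alpha)$. The likelihood ratio of $n$ Bernoulli$(p)$ scores $y$ against Bernoulli$(\alpha)$ scores is
$$\sum_j(p-\alpha)^j\sigma^{-2j}e_j(y-\alpha).$$
Under the reference law, $\mathbb E\,e_j(y-\alpha)^2=\binom nj\sigma^{2j}$. The priors match $r$ moments and lie within $2w$ of $\alpha$. So the $L^1$ distance for one client is at most
$$2\sum_{r<j\le n}\Big(\frac{8enw^2}{\alpha j}\Big)^{j/2}.$$

If $\varrho=n$, the sum is empty. Otherwise $r\ge C_1L/\log(e+x)$, while $nw^2/\alpha\le CL/\max\{1,x\}$. For large $C_1$, each bracket is at most $\frac14(e+x)^{-1/2}$. The distance is then at most $2(e+x)^{-r/4}\le2K^{-C_1/4}\le1/K$. Lemma A.3 completes the proof. ∎

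## Appendix C. Proofs for Unknown Weights

### C.1 Proof of Theorem 4.6(a)

The family consists of $\xi\equiv0$ and the variables with distribution functions proportional to $F_{m,r,i/m}$. Here $m\ge1$, $r\ge3$, $rm\le n$ and $0\le i\le2m$ are integers. For the latter variables, $\deg Q_\xi\le rm$ and $0\le Q_\xi'\le1$.

Fix $t$, and put $h_j=\log(eK/j)/d$. We claim that
$$\bar p_j\le B_j\le\bar p_j+C\big(\sqrt{\bar p_j}\,h_j+h_j^2\big).\tag{12}$$
The left inequality follows from (4), (5) and (8).

If $j<K^{7/8}$, then $u/n\le Ch_j^2$. The right inequality then follows from (5) and Jensen's inequality.

Suppose $j\ge K^{7/8}$. Take $r=\lceil\log(K/j)\rceil+3$ and $m=\lfloor d/(20r)\rfloor$. If $m=0$, then $h_j\ge c$, and $B_j\le1$ suffices. Otherwise $1/m\le Ch_j$.

Let $G(s)$ be the objective in (8). It is minimized at the $j$-th largest miscoverage $s_*=\sin^2\theta_*\le\bar p_j$, and its slope lies in $[-K/j,1]$. If $\theta_*+13/m>\pi/2$, then $1-\bar p_j\le169/m^2$, and again $B_j\le1$ suffices.

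In the remaining case, choose $i$ with $6/m\le i/m-\theta_*<7/m$. Write $\xi=\sin^2(i/m+W)$ as in Lemma A.2. Then $\xi\ge s_*$ whenever $|W|\le6/m$. We use the inequality
$$|\sin^2(\theta+y)-\sin^2\theta|\le2|\sin\theta|\,|y|+y^2.\tag{13}$$
Together with Lemma A.2(ii), it gives
$$\mathbb EG(\xi)-\bar p_j\le\mathbb E(\xi-s_*)_++\frac Kj\,\mathbb E(s_*-\xi)_+\le C\Big(1+\frac Kj9^{-r}\Big)\Big(\frac{\sqrt{s_*}}m+\frac1{m^2}\Big).$$
Here $9^{-r}K/j\le1$.

By Lemma A.1 and $\bar p\le\bar p_j$, sampling adds at most
$$CK^{1/8}K^{1/16}\Big(\sqrt{\frac{\bar p_jL}{nK}}+\frac L{nK}\Big)\le C\Big(\frac{\sqrt{\bar p_j}}d+\frac1{d^2}\Big),$$
where we used $d^2\le nL$. This proves (12).

The numbers $\omega_j=j(\lambda_{(j)}-\lambda_{(j+1)})$ are nonnegative and sum to one. They satisfy
$$\sum_j\omega_j\bar p_j=\sum_k\lambda_{(k)}p_{(k)},\qquad\sum_j\omega_jh_j^2\le H^2/d^2,$$
where $p_{(k)}$ is the $k$-th largest miscoverage. By rearrangement and permutation invariance, the supremum of the first sum over $\Lambda$ is $R=R_\Lambda(t)$. By (12) and Cauchy–Schwarz, the left side of (9) lies between
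$$R\quad\text{and}\quad R+C\big(\sqrt R\,H/d+H^2/d^2\big).$$

Every accepted threshold is therefore valid. Put $\Delta=2C\sqrt\alpha\,H/d$, with $C\ge1$. If $\Delta<\alpha$, then $H/d\le\sqrt\alpha$, and every $t\ge t_\Lambda(\alpha-\Delta)$ is accepted. ∎

### C.2 Signed Measures That the Clients Cannot Detect

From now on, priors are placed on $\theta\in\mathbb R$, with $p=\sin^2\theta$.

**Lemma C.1.** *There is a constant $C_2$ with the following property. If $M\ge C_2d$ and the Fourier transform of $\mu_1-\mu_0$ vanishes on $[-M,M]$, then condition 1 of Lemma A.3 holds.*

*Proof.* Write
$$b_z(\theta)=\binom nz\sin^{2z}\theta\,\cos^{2n-2z}\theta=\sum_{|j|\le n}c_{z,j}e^{2ij\theta}.$$
We have $\sum_z|b_z(\theta+i\tau)|=\cosh^n(2\tau)\le e^{2n\tau^2}$. Shift the contour in the Fourier coefficient formula by $|\tau|=|j|/(2n)$. This gives $\sum_z|c_{z,j}|\le e^{-j^2/(2n)}$.

Only frequencies with $2|j|>M$ contribute to $\int b_z\,d(\mu_1-\mu_0)$. If $d=n$ and $C_2\ge2$, there are none. Otherwise the $L^1$ distance is at most $4ne^{-M^2/(8n)}\le4K^{A-C_2^2/8}\le1/K$. ∎

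Fix a real even function $\psi$ whose Fourier transform is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Six integrations by parts give $(1+x^6)|\psi^{(r)}(x)|\le Cr^62^r$. Hence
$$\int(1+|x|)^4|\psi^{(r)}(x)|\,dx\le C^r\qquad(r\ge1).\tag{14}$$
Let $\psi_M(x)=M\psi(Mx)$. For any finite signed measure $\rho$, the Fourier transform of $\rho-\rho*\psi_M$ vanishes on $[-M,M]$.

### C.3 Proof of Theorem 4.6(b)

For the upper bound, split the sum defining $H^2$ at $k=\gamma K$. The later terms contribute at most $\ell^2$. For $\lambda\in\Lambda_\gamma^+$, Cauchy–Schwarz bounds the earlier terms by
$$\Big(\frac1{\gamma K}\sum_{k\le\gamma K}\log^4\frac{eK}k\Big)^{1/2}\le C\ell^2.$$
Now apply part (a).

For the lower bound, we hide an atom at a distance of order $\ell/M$ beyond the bulk of the clients. Set
$$r=\max\{3,\lfloor\log_{64}(1/\gamma)\rfloor\}\asymp\ell,\qquad M=\max\{C_2d,\ r/\sqrt\alpha\},\qquad h=\varepsilon/M,$$
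where $\varepsilon\le1/4$ is a small constant.

Put $\theta_1=\theta_0+rh$, $s_i=\sin^2\theta_i$ and $g=s_1-s_0$. By continuity, choose $\theta_0\in[0,\pi/4]$ so that
$$s_0+2^{-12}g=\alpha.$$
Then $s_0\le\alpha\le s_1$ and $rh\le\varepsilon\sqrt\alpha$. It follows that $\theta_0\ge rh$ and $\theta_1\le\pi/3$, and hence
$$g\ge\tfrac12\sqrt\alpha\,rh.\tag{15}$$

**The priors.** Let $c_0,\dots,c_{r-1}$ be the Lagrange weights that extrapolate from the nodes $\theta_0-ih$ to $\theta_1$. Define
$$\rho=\delta_{\theta_1}-\sum_{i<r}c_i\delta_{\theta_0-ih},\qquad f=\rho*\psi_M.$$
The product formula gives $|c_i|\le\binom{2r-1}r\binom{r-1}i$, so $\sum_i|c_i|\le8^{r-1}$.

By the Hermite–Genocchi form of the interpolation remainder, there is a random variable $V$ with $|V-\theta_0|\le rh$ such that
$$\int\varphi\,d\rho=\binom{2r-1}rh^r\,\mathbb E\varphi^{(r)}(V)$$
for every smooth $\varphi$. Applying this to translates of $\psi_M$ and using (14), we obtain
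$$\int(1+M|x-\theta_0|)^4|f(x)|\,dx\le(C_3\varepsilon)^r\le1.\tag{16}$$

Let $\eta=\min\{40\gamma,8^{-r}/4\}$. Since $8^{-r}\ge\min\{1/512,\sqrt\gamma\}$, we have $\eta\ge2^{-10}\gamma$. We also have $K\eta\ge40$ when $K\ge K_0$.

The signed measure $\nu=\eta(\rho-f)$ has total mass zero and total variation norm at most $1/4$. Let $\mu_1$ and $\mu_0$ be its positive and negative parts, each completed to a probability measure by an atom at $\theta_0$. Lemma C.1 gives condition 1 of Lemma A.3.

**Under $\mu_1$.** There is mass $\eta$ at $\theta_1$ and mass at least $3/4$ at $\theta_0$. By Chernoff bounds, with probability at least $0.9$, at least $K\eta/2\ge2^{-11}\gamma K$ clients are at $s_1$ and at least $K/2$ are at $s_0$. Since $\Lambda\supseteq\Lambda_\gamma^-$,
$$R_\Lambda(0)\ge s_0+2^{-11}g>\alpha.$$

**Under $\mu_0$.** Every atom has $p\le s_0$. By (13), (16) and $1/M\le\sqrt\alpha$,
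$$\mathbb E(p-s_0)_+^2\le\eta\,(C_3\varepsilon)^r\,\alpha/M^2.$$
Use $\Lambda\subseteq\Lambda_\gamma^+$, Cauchy–Schwarz and Markov's inequality. With probability at least $0.9$,
$$R_\Lambda(0)\le s_0+\Big(\frac1{\gamma K}\sum_k(p_k-s_0)_+^2\Big)^{1/2}\le s_0+20(C_3\varepsilon)^{3/2}\frac{\sqrt\alpha}M.$$
By (15), for small $\varepsilon$ this is at most $s_0+2^{-13}g=\alpha-2^{-13}g$.

Lemma A.3 now gives
$$\Delta_\Lambda^*\ge2^{-13}g\ge c\sqrt\alpha\,r/M\ge c'\min\{\alpha,\sqrt\alpha\,\ell/d\}.\qquad∎$$

### C.4 Proof of Theorem 4.7

The case $\alpha d^2\to\infty$ follows from Theorem 4.6. Suppose $\alpha d^2\to0$, so that $\alpha\to0$. Fix a small $\epsilon>0$.

The choice $\xi\equiv0$ gives $B_{\gamma K}\le\gamma^{-1}\big(\bar p+C\sqrt{\bar pu/N}+Cu/N\big)$. We have $\bar p\le R_\Lambda$ and $u/N=o(\alpha)$. So $t_\Lambda((1-\epsilon)\gamma\alpha)$ is eventually accepted, and the lower limit of the ratio is at least $\gamma$.

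For the converse, put $a^2=(1+\epsilon)\alpha$, $\gamma'=(1+\epsilon)\gamma$ and $M=C_2d$. Then $Ma\to0$. Let $\pi_1$ put mass $\gamma'/2$ at each of $\pm a$ and the rest at $0$. Let $\pi_0$ be uniform on $\pm a\sqrt{\gamma'}$.

These measures have the same first three moments. By Taylor's formula and (14), the function $f=(\pi_1-\pi_0)*\psi_M$ satisfies
$$\int(1+M|x|)^2|f(x)|\,dx\le C(Ma)^4.$$
Let $\omega=\int f_+=\int f_-$, which tends to zero. Define
$$\mu_1=\frac{\pi_1+f_-}{1+\omega},\qquad\mu_0=\frac{\pi_0+f_+}{1+\omega}.$$
Lemma C.1 applies to this pair.

Under $\mu_1$, with probability tending to one, more than $\gamma K$ clients have $p_k=\sin^2a>\alpha$. Under $\mu_0$, formula (8) with $s=\gamma'a^2$ gives
$$\mathbb E\big(R_\Lambda(0)-\gamma'a^2\big)_+\le\frac1\gamma\int x^2|f(x)|\,dx\le\frac{CM^2a^4}\gamma=o(\alpha).$$
Thus $R_\Lambda(0)\le(1+\epsilon)^3\gamma\alpha$ with probability tending to one. By Lemma A.3, eventually $\alpha-\Delta_\Lambda^*\le(1+\epsilon)^3\gamma\alpha$. Letting $\epsilon\to0$ completes the proof. ∎
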